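\documentclass[10pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\polar}{polar}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\En}{\mathbb E_n}
\newcommand{\rh}{r_{\rm h}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[Global Convergence via Cauchy Estimates]{Global Convergence in Deep Softmax Self-Attention:\\ A Short Proof via Cauchy Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Goel, Soltanolkotabi and Bartlett proved that a preconditioned gradient method, Hera-PSD, trains a softmax self-attention network of any depth to perform linear regression: the excess risk falls geometrically to a floor of order $1/n$, up to logarithms, with constants that do not depend on the depth. We give a shorter, self-contained proof. We bound the error of the forward pass once, allowing the tokens to be complex, and obtain the gradient bound from Cauchy's estimate. Derivatives of the softmax, the whitening and the polar alignment are never propagated through the layers. The softmax is controlled by one scalar function, the empirical moment generating function of the inputs, which concentrates by hypercontractivity. The algorithm and its hyperparameters are unchanged, the hypotheses are slightly weaker, and the risk bound is slightly stronger.
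\end{abstract}

\maketitle

\section{Introduction}
Softmax self-attention is the main component of the Transformer \cite{vaswani}. Its training dynamics are difficult to analyze because each output token depends nonlinearly on all of the input tokens, and most convergence results therefore concern one layer, a linearized model, or infinite data. Goel, Soltanolkotabi and Bartlett \cite{gsb} obtained a finite-sample guarantee for a softmax network of arbitrary depth in which all layers are trained together. Their algorithm, Hera-PSD, runs gradient descent in coordinates where the training loss is close to a matrix factorization loss.

The hard part of their proof is to show that the \emph{gradients} of the two losses are close. They first concentrate three families of exponentially weighted moments, using a second-order Pisier inequality and a net. They next prove that the softmax mean and covariance are stable when the tokens move. They then differentiate the whitening and the polar alignment, and run two recursions through the layers, one for the tokens and one for their derivatives. In this work we replace all of this by one scalar concentration bound and one induction over the layers.

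\subsection{Main Contributions}
Our main observation is that a bound on the output of the network already contains the bound on its gradient. Attention, whitening and alignment are given by formulas that are holomorphic in the tokens, and the induction that bounds the output works for complex tokens. We replace each layer by its first-order Taylor polynomial in a complex step $\omega$ along a direction in parameter space. The output bound holds on a disc in $\omega$ whose radius does not shrink with the depth, and Cauchy's estimate bounds the derivative at $\omega=0$.

Complex variables also shorten the treatment of the softmax. The nonlinear part of the attention mean is the gradient of $\log(n^{-1}\sum_j\exp(w^\top u_j))-w^\top w/2$, where the $u_j$ are the whitened tokens. Whitening removes the terms of degree at most two from this function. By the Schwarz lemma, a crude bound on its size is then enough. That bound holds at once for all tokens near the Gaussian sample, so we need neither a stability lemma nor an estimate of the softmax covariance.

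The result is Theorem~\ref{thm:main}, which contains the main theorem of \cite{gsb} with its explicit constants. As a by-product, the rate improves by a factor of $4$ and the statistical term by a factor of $16d$. The deterministic descent argument that finishes the proof follows the plan of \cite{gsb}; there our only contribution is to organize the estimates more briefly. No lemma of \cite{gsb} is assumed. Beyond elementary complex analysis and linear algebra, we use only Gaussian concentration and Nelson's inequality, both stated in Appendix~\ref{sec:event}.

\section{Related Work}
\noindent\textbf{Self-attention training dynamics.}
Zhang, Frei and Bartlett \cite{zfb} prove global convergence for one linear attention layer on the population loss, and Arda, Cayci and Eryilmaz \cite{arda} give finite-time guarantees for shallow softmax transformers. The closest work is \cite{gsb}, which has the only earlier proof of the multilayer theorem that we know of. Besides the algorithm and its constants, we take several ideas from that paper: the least-squares formula for whitening and alignment (Lemma~\ref{lem:align}), the use of a norm that mixes the mean square and the maximum over tokens, the comparison with the population recursion, and the invariant region with its singular-value and gradient-domination arguments. We prove everything that we use.

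\step{Softmax self-attention as a linear function.}
Castin, Ablin, Carrillo and Peyr\'e \cite{castin} observed that attention over a Gaussian measure is affine in the query. For one layer, Boursier and Boyer \cite{boursier} prove separate $L^2$ concentration bounds for the output and for its gradient. Yang \cite{yang} finds sharp rates for one layer at fixed or growing score norm. That paper also uses the familiar description of the softmax mean as the gradient of a log-partition function, and applies hypercontractivity to a different quantity, the overlap of two attention rows.

\step{Other related work.}
Longo, Mishra, Rusch and Schwab \cite{longo} use holomorphy of deep networks in their inputs to study quasi-Monte Carlo training. Bounding a supremum by the sub-mean inequality is a standard device for random analytic functions. Linear convergence under gradient domination goes back to Polyak \cite{polyak}; see also \cite{karimi}.

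\section{Model}
An \emph{array} is a list $u=(u_1,\dots,u_n)$ of vectors in $\mathbb C^d$. Matrices act on arrays token by token, and $\En$ is the average over the token index. We write $|\cdot|$ for Hermitian length, $\|u\|_k=(\En|u|^k)^{1/k}$ and $\|u\|_\infty=\max_i|u_i|$. The symbol $\top$ always means transposition \emph{without} conjugation. An array is \emph{white} if $\En u=0$ and $\En[uu^\top]=I$. The set of singular values of $X$ is $\sigma(X)$. The model itself is real.

\subsection{Data model}
The sample consists of $x_i=\Sigma^{1/2}g_i$ and $y_i=\Phi x_i+z_i$ in $\mathbb R^d$, for $i=1,\dots,n$. Here $\Sigma\succ0$, and the vectors $g_i\sim\mathcal N(0,I)$ and $z_i\sim\mathcal N(0,\Omega)$ are all independent. Put $X_\star=(\Phi-I)\Sigma^{1/2}$ and $\mathcal L^\star=\frac12\Tr\Omega$.

\subsection{Residual self-attention}
The raw weights are $d\times d$ matrices $\theta=\{U_\ell,V_\ell\}_{\ell=1}^L$. Start from $\xi^{(0)}=x$. With $\xi^\circ=\xi^{(\ell-1)}-\En\xi^{(\ell-1)}$, layer $\ell$ computes
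\[
\xi_i^{(\ell)}=\xi_i^{(\ell-1)}+U_\ell\,
\frac{\sum_j\exp(\xi_i^{\circ\top}V_\ell\,\xi_j^\circ)\,\xi_j^\circ}{\sum_j\exp(\xi_i^{\circ\top}V_\ell\,\xi_j^\circ)} .
\]
The readout is the identity, so the training loss is $\widehat{\mathcal L}=\frac12\|\xi^{(L)}-y\|_2^2$.

\section{Reparameterization}
\subsection{Population loss}
For keys with law $\mathcal N(0,C)$, the attention mean at a query $\xi$ is $CV^\top\xi$. With an infinite context, the tokens after layer $\ell$ are therefore a linear image $F_\ell g$ of $g$. As in \cite{gsb}, the population loss is the risk of this predictor:
\begin{equation}\label{eq:pop}
F_0=\Sigma^{1/2},\quad F_\ell=F_{\ell-1}+U_\ell F_{\ell-1}F_{\ell-1}^\top V_\ell^\top F_{\ell-1},\quad
\mathcal L(\theta)=\mathcal L^\star+\tfrac12\|F_L-\Phi\Sigma^{1/2}\|_F^2 .
\end{equation}

\subsection{Lifted coordinates}
For $0\le\ell<L$, let $C_\ell$ be the centered empirical covariance of $\xi^{(\ell)}$, and let $\check\xi^{(\ell)}=C_\ell^{-1/2}(\xi^{(\ell)}-\En\xi^{(\ell)})$. Write $\polar(X)=X(X^\top X)^{-1/2}$. The aligned tokens $u^{(\ell)}$ and coordinate maps $T_\ell$ are defined by $\Pi_0=I$ and
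\begin{equation}\label{eq:align}
\Pi_\ell=\polar\big(\En[\check\xi^{(\ell)}u^{(\ell-1)\top}]\big)\ \ (\ell\ge1),\qquad
u^{(\ell)}=\Pi_\ell^\top\check\xi^{(\ell)},\qquad T_\ell=C_\ell^{1/2}\Pi_\ell .
\end{equation}
Thus $u^{(\ell)}$ is white and $\xi^{(\ell)}=\En\xi^{(\ell)}+T_\ell u^{(\ell)}$. The trainable factors are $d\times d$ matrices $\vartheta=\{B_\ell,K_\ell\}_{\ell=1}^L$. Put
\[
S_\ell=(I+K_\ell^\top K_\ell)^{-1},\qquad r_\ell=\|B_\ell\|_F,\qquad
\mathsf U_\ell=r_\ell B_\ell S_\ell,\qquad \mathsf B_\ell=B_\ell/r_\ell .
\]
For a fixed score scale $\gamma>0$, the raw weights are built layer by layer as
\begin{equation}\label{eq:raw}
U_\ell=\gamma^{-1}\mathsf U_\ell T_{\ell-1}^{-1},\qquad
V_\ell=\gamma\,T_{\ell-1}^{-\top}\mathsf B_\ell T_{\ell-1}^{-1}.
\end{equation}

\subsection{Matrix factorization interpretation}
Define the nonlinear part of attention to be the array
\begin{equation}\label{eq:E}
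\mathcal E(u,\mathsf B)_i=\frac1\gamma\,
\frac{\sum_j\exp(\gamma u_i^\top\mathsf Bu_j)\,u_j}{\sum_j\exp(\gamma u_i^\top\mathsf Bu_j)}-\mathsf B^\top u_i .
\end{equation}
Set $A_\ell=B_\ell S_\ell B_\ell^\top$ and $N_\ell(u)=\mathsf U_\ell\,\mathcal E(u,\mathsf B_\ell)$. By \eqref{eq:raw}, layer $\ell$ is exactly
\begin{equation}\label{eq:layer}
\xi^{(\ell)}=\xi^{(\ell-1)}+A_\ell u^{(\ell-1)}+N_\ell(u^{(\ell-1)}).
\end{equation}
Let $P=\sum_\ell A_\ell$ and $E=P-X_\star$. If each $u^{(\ell)}$ were $g$ and each $N_\ell$ were zero, the residual $\xi^{(L)}-y$ would be $Eg-z$. This is the reason to compare $\widehat{\mathcal L}$ with $\frac12\|E\|_F^2$.

\section{Hera-PSD}
Hera-PSD adds a Gram penalty $\mathcal R$ to the training loss and updates all factors simultaneously:
\begin{equation}\label{eq:gd}
B_\ell\leftarrow B_\ell-\eta_B\nabla_{B_\ell}\widehat{\mathcal Q},\qquad
K_\ell\leftarrow K_\ell-\eta_K\nabla_{K_\ell}\widehat{\mathcal Q},\qquad
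\widehat{\mathcal Q}=\widehat{\mathcal L}+\mathcal R .
\end{equation}
The gradients pass through every operation in \eqref{eq:align} and \eqref{eq:raw}. Let $\theta_t$ denote the raw weights after $t$ updates.

\begin{theorem}[Finite-sample convergence at every depth]\label{thm:main}
Let $L\ge1$ and $\delta\in(0,1)$, and suppose that $X_\star$ is symmetric positive definite. Put $q=2d^2\log(2n)+\log(16/\delta)$. Run Hera-PSD with the penalty, initialization, step sizes and sample conditions of Appendices~\ref{sec:gram} and~\ref{sec:detailed}. With probability at least $1-\delta$, for all $t\ge0$,
\begin{equation}\label{eq:risk}
\mathcal L(\theta_t)-\mathcal L^\star\le\|X_\star\|_F^2\exp(-4ct)+K_{\rm risk}\,\frac{dq}{16n}.
\end{equation}
Here $c$ and $K_{\rm risk}$ are the constants of \cite{gsb}, recalled in \eqref{eq:rates} and \eqref{eq:constants}. They and the sample threshold do not depend on $L$, and are polynomial in the problem scales and their inverses, up to logarithms in the threshold.
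\end{theorem}

The bound in \cite[Theorem~1]{gsb} is $\|X_\star\|_F^2\exp(-ct)+K_{\rm risk}d^2q/n$, which follows from \eqref{eq:risk}.

\begin{proof}[Proof overview]
Put $\tau=12\sqrt{dq/n}$ and $\|u\|_*=\max\{\|u\|_2,\|u\|_\infty/q\}$. Call a complex array $u$ \emph{admissible} if
\begin{equation}\label{eq:adm}
u\text{ is white}\qquad\text{and}\qquad\|u-g\|_*\le\tau .
\end{equation}
On one event, $\|\mathcal E(u,\mathsf B)\|_*\le\tau\|\mathsf B\|_F^2$ for every admissible $u$ and $\|\mathsf B\|_F\le2$ (Lemma~\ref{lem:softmax}). A layer therefore moves the aligned tokens by an amount proportional to $\tau$ and to its own size. The layers before the last have small total size, so the tokens stay admissible and the output is within $O(\tau)$ of $(\Sigma^{1/2}+P)g$ (Lemma~\ref{lem:forward}). Cauchy's estimate turns this into an $O(\tau)$ bound on the gradient error (Lemma~\ref{lem:compare}). Hera-PSD is then an inexact gradient method for a regularized matrix factorization loss. It stays in a region where that loss is smooth and gradient dominated, which gives \eqref{eq:risk}.
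\end{proof}

\section{Conclusion}
The analysis of Hera-PSD needs only one estimate of the forward pass, provided that it is made for complex tokens. That estimate uses neither the positivity of the increments $A_\ell$ nor the tie between the value and score matrices. It may therefore be useful for the untied algorithm Hera of \cite{gsb}, where the missing ingredient is control of the factors during training. Our argument relies on a score scale $\gamma=O(1/q)$, as the original theorem does. It does not recover the stand-alone softmax concentration lemmas of \cite{gsb}, which the theorem no longer requires.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\bigskip
\noindent Appendix~\ref{app:proof} fixes the constants and proves Theorem~\ref{thm:main}. Appendix~\ref{app:lemmas} proves the estimates on the sample and the forward pass. It uses only the definitions and hypotheses of Appendices~\ref{sec:gram} and~\ref{sec:detailed}, and can be read directly after them.

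\section{Proof of the multilayer convergence theorem}\label{app:proof}

\subsection{Gram balance}\label{sec:gram}
The constants below are those of \cite{gsb}. Let $m$ and $M$ be the least and greatest eigenvalues of $\Sigma^{1/2}$, and let $\nu=\sqrt{\Tr\Omega}$. Fix $0<\mu\le\lambda_{\min}(X_\star)$ and $\rho\ge\max\{1,\|X_\star\|_F\}$. Set
\begin{gather*}
s=\min\{1,\ \mu/18,\ m/(9216\sqrt d)\},\qquad \rh=\sqrt{s/(L-1)},\\
a=\sqrt{\mu/2},\qquad b=\sqrt{8\rho},\qquad h=(a/b)^3/128,\qquad T_*=b^2+9s,\\
\kappa=64(1+T_*+\rho),\qquad \beta=16b^4/h,\qquad H=200(1+T_*+\rho)^2+100\kappa .
\end{gather*}
Note that $b^2\ge8$ and $a\le b/4$. When $L=1$, take $\rh=0$ and drop everything indexed by $\ell<L$; the proof is then valid both for the $s$ above and for $s=0$.

The Gram residuals are $D_\ell=\rh^{-2}B_\ell^\top B_\ell-4I-S_\ell$ for $\ell<L$, and $D_L=K_L^\top K_L-I-B_L^\top B_L/\beta$. The penalty and the reference objective are
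\[
\mathcal R=\frac{\kappa\rh^2}4\sum_{\ell<L}\|D_\ell\|_F^2+\frac\beta4\|D_L\|_F^2,
\qquad f=\frac12\|E\|_F^2+\mathcal R .
\]

\subsection{Initialization, step sizes and detailed guarantee}\label{sec:detailed}
For $\ell<L$ let $K_\ell$ start as a standard Gaussian matrix. Let $O_1,\dots,O_L,O_L'$ be the polar factors of further independent Gaussian matrices, and start from
\begin{equation}\label{eq:init}
B_\ell=\rh O_\ell(4I+S_\ell)^{1/2}\ \ (\ell<L),\qquad B_L=aO_L,\qquad K_L=\sqrt{1+a^2/\beta}\,O_L' .
\end{equation}
The step sizes and the rate are
\begin{equation}\label{eq:rates}
\eta_B=\min\Big\{\frac1{2H},\frac h\rho\Big\},\qquad
\eta_K=\min\Big\{\eta_B,\frac1{32\beta}\Big\},\qquad
c=\min\Big\{\frac{\mu\eta_B}{64},\frac{\beta\eta_K}8\Big\}.
\end{equation}
With $J=\sqrt d\,T_*$, the remaining constants are
\begin{equation}\label{eq:constants}
\begin{gathered}
C_\star=\rho M/(3m)+\nu+3J+(2\rho+2\nu+4J)(16+200J/m),\\
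G=C_\star\big[(1+\sqrt d)\sqrt{T_*}+J\big],\qquad C_T=2(M+m)\sqrt d\,(1+10J/m),\\
K_{\rm risk}=48^2(C_T^2+\eta_BG^2/c).
\end{gathered}
\end{equation}
Recall that $\tau=12\sqrt{dq/n}$. We assume
\begin{equation}\label{eq:sample}
n\ge\max\{128,100q^3\},\qquad 0<\gamma\le\frac1{512q},\qquad
\tau\le\min\Big\{\frac m{256(M+m)},\ \frac1G,\ \frac{a^3}{32G}\Big\}.
\end{equation}
The hypotheses of \cite{gsb} imply \eqref{eq:sample}. They contain the same condition on $n$, require $\gamma\le1/(64R_n^2)$ for a radius with $R_n^2\ge8q$, and impose the last three bounds on $48d\sqrt{q/n}$, which exceeds $\tau$.

Let $\mathcal D$ be the set of factors with
\[
\sigma(B_\ell/\rh)\subset[1,3]\ \ (\ell<L),\qquad \sigma(B_L)\subset[a,b],\qquad \sigma(K_L)\subset[1-h,1+h].
\]

\begin{theorem}[Detailed statement]\label{thm:detailed}
Let $X_\star$ be symmetric positive definite and assume \eqref{eq:sample}. With probability at least $1-\delta$, the iteration \eqref{eq:gd} started from \eqref{eq:init} is defined for all $t$, stays in $\mathcal D$, and satisfies \eqref{eq:risk}.
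\end{theorem}

This gives Theorem~\ref{thm:main}, since $L$ does not appear in \eqref{eq:rates}--\eqref{eq:sample}.

We record two elementary estimates. Put $b_\ell=3\rh$ for $\ell<L$ and $b_L=b$, so that $\sum_{\ell<L}b_\ell^2\le9s$ and $\sum_\ell b_\ell^2\le T_*$. On the convex hull of $\mathcal D$ we have $\|B_\ell\|_\op\le b_\ell$ and $0\preceq A_\ell\preceq b_\ell^2I$. Since $9s\le\mu/2$, the matrix $Y_\star=X_\star-\sum_{\ell<L}A_\ell$ satisfies
\begin{equation}\label{eq:Y}
a^2I\preceq Y_\star\preceq\rho I,\qquad \|E\|_\op=\|A_L-Y_\star\|_\op\le b^2,\qquad \|E\|_F\le J .
\end{equation}
Dots will denote derivatives along a line in factor space with direction $\dot\vartheta=\{\dot B_\ell,\dot K_\ell\}$. For any gate $S=(I+K^\top K)^{-1}$, put $\Xi=K^\top\dot K+\dot K^\top K$. Then $\dot S=-S\Xi S$ and $\ddot S=2S\Xi S\Xi S-2S\dot K^\top\dot KS$. From $\|S\|_\op\le1$, $\|KS\|_\op\le\frac12$ and $\|KS^{1/2}\|_\op\le1$ we get
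\begin{equation}\label{eq:gate}
\|\dot S\|_F\le\|\dot K\|_F,\qquad \|\ddot S\|_\nuc\le10\|\dot K\|_F^2,\qquad
\|\dot A_\ell\|_F\le2b_\ell\|\dot B_\ell\|_F+b_\ell^2\|\dot K_\ell\|_F ,
\end{equation}
where $\|\cdot\|_\nuc$ is the nuclear norm.

\subsection{Comparison of gradients and of population risk}
From now on we work on the event of Lemma~\ref{lem:event}.

\begin{lemma}\label{lem:compare}
At every point of $\mathcal D$ the forward pass is defined and smooth, and
\begin{gather}
\|\nabla(\widehat{\mathcal Q}-f)\|_F\le G\tau,\qquad
\|\nabla_{B_\ell}(\widehat{\mathcal Q}-f)\|_F\le G\rh\tau\quad(\ell<L),\label{eq:grad}\\
\mathcal L(\theta)-\mathcal L^\star\le2f+C_T^2\tau^2.\label{eq:transfer}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{The output.} We have $\|\mathsf U_\ell\|_\op\le r_\ell b_\ell\le\sqrt d\,b_\ell^2$, so Lemma~\ref{lem:softmax} gives $\|N_\ell(u)\|_*\le\sqrt d\,b_\ell^2\tau$ for admissible $u$. Also $\sqrt d\sum_{\ell<L}b_\ell^2\le m/1024$. Hence Lemma~\ref{lem:forward} applies with $k_\ell=\sqrt d\,b_\ell^2$. By Lemma~\ref{lem:align}, its recursion is the actual forward pass, which is thus defined and smooth near $\vartheta$. The remainder $R=\xi^{(L)}-(\Sigma^{1/2}+P)g$ satisfies $\|R\|_2\le2J\tau$.

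\step{Its derivative.} Fix a direction $\dot\vartheta\ne0$ and put
\[
p_\ell=(1+\sqrt d)\,b_\ell\|\dot B_\ell\|_F+\sqrt d\,b_\ell^2\|\dot K_\ell\|_F,\qquad p=\sum_\ell p_\ell .
\]
By \eqref{eq:gate} and $|\dot r_\ell|\le\|\dot B_\ell\|_F$, both $\|\dot A_\ell\|_F$ and $\|\dot{\mathsf U}_\ell\|_\op$ are at most $p_\ell$. Moreover $\|\dot{\mathsf B}_\ell\|_F\le\|\dot B_\ell\|_F/r_\ell$. Let $\dot N_\ell(u)$ be the derivative of $N_\ell(u)$ with $u$ held fixed. For admissible $u$, Lemma~\ref{lem:softmax} bounds $\mathcal E(u,\cdot)$ by $4\tau$ on the complex ball of radius one about $\mathsf B_\ell$. Cauchy's estimate then gives
\[
\|\dot N_\ell(u)\|_*\le\tau\|\dot{\mathsf U}_\ell\|_\op+4\tau\|\mathsf U_\ell\|_\op\|\dot{\mathsf B}_\ell\|_F\le3p_\ell\tau .
\]

For complex $\omega$ with $|\omega|\le m/(75p)$, run the recursion of Lemma~\ref{lem:forward} with
\[
A_\ell+\omega\dot A_\ell\quad\text{and}\quad N_\ell+\omega\dot N_\ell
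\qquad\text{in place of}\qquad A_\ell\quad\text{and}\quad N_\ell .
\]
The lemma applies with $k_\ell=\sqrt d\,b_\ell^2+3|\omega|p_\ell$, because $\frac1{1024}+\frac1{25}\le\frac1{20}$. So the remainder $R(\omega)=\xi^{(L)}(\omega)-(\Sigma^{1/2}+P+\omega\dot P)g$ satisfies $\|R(\omega)\|_2\le2\tau(J+m/25)$ on this disc. It is holomorphic in $\omega$, being composed of the holomorphic maps \eqref{eq:E} and \eqref{eq:N} and a partial derivative of \eqref{eq:E}. For real $\omega$, each modified layer agrees to first order with the actual layer at $\vartheta+\omega\dot\vartheta$, so $R'(0)=\dot R$ by the chain rule. Cauchy's estimate yields
\begin{equation}\label{eq:Rdot}
\|\dot R\|_2\le2\tau\Big(J+\frac m{25}\Big)\frac{75p}m=\Big(6+\frac{150J}m\Big)p\tau .
\end{equation}

\step{The gradient.} Since $\xi^{(L)}-y=Eg+R-z$ and the penalties cancel, the derivative of $\widehat{\mathcal Q}-f$ along $\dot\vartheta$ is
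\[
\big\langle E(\En[gg^\top]-I)+\En[(R-z)g^\top],\ \dot P\big\rangle_F+\En\big[(Eg+R-z)^\top\dot R\big].
\]
We have $\|\dot P\|_F\le p$. By Lemma~\ref{lem:event}, \eqref{eq:Y} and \eqref{eq:norms}, the matrix paired with $\dot P$ has Frobenius norm at most $(J/2+2.2J+\nu)\tau$, and $\|Eg+R-z\|_2\le2(J+\nu)$. With \eqref{eq:Rdot}, the derivative has absolute value at most
\[
\big[3J+\nu+2(J+\nu)(6+150J/m)\big]p\tau\le C_\star p\tau .
\]
Cauchy--Schwarz gives $C_\star p\le G\|\dot\vartheta\|_F$. If only one $B_\ell$ with $\ell<L$ varies, then $C_\star p=3(1+\sqrt d)C_\star\rh\|\dot B_\ell\|_F\le G\rh\|\dot B_\ell\|_F$, because $T_*\ge8$. This proves \eqref{eq:grad}.

\step{The population risk.} Let $Z_\ell=\Sigma^{1/2}+\sum_{j\le\ell}A_j$. By \eqref{eq:pop} and \eqref{eq:raw},
\[
F_\ell-F_{\ell-1}=B_\ell S_\ell QQ^\top B_\ell^\top Q,\qquad Q=T_{\ell-1}^{-1}F_{\ell-1}.
\]
Suppose that $\|F_{\ell-1}-Z_{\ell-1}\|_F\le2M\tau$, as is true for $\ell=1$. Then \eqref{eq:T} gives $\|Q-I\|_F\le5M\tau/m\le1/50$, and so
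\[
\|F_\ell-F_{\ell-1}-A_\ell\|_F\le b_\ell^2\big[(1+\|Q-I\|_F)^3-1\big]\le20b_\ell^2M\tau/m .
\]
Over $\ell<L$ these bounds add up to at most $180sM\tau/m\le2M\tau$, so the supposition holds for every $\ell\le L$ by induction. Hence $\|F_L-Z_L\|_F\le20T_*M\tau/m\le C_T\tau$. Since $Z_L-\Phi\Sigma^{1/2}=E$ and $\|E\|_F^2\le2f$, \eqref{eq:transfer} follows.
\end{proof}

\subsection{The bound for all iterations}
One lemma handles the three constraints that define $\mathcal D$.

\begin{lemma}\label{lem:trap}
Let $X$ be square with $\sigma(X)\subset[\sigma_-,\sigma_+]$, where $\sigma_->0$. Let $Y$ be symmetric with spectrum in $[y_-,y_+]\subset[\sigma_-^2,\sigma_+^2]$, and let $0<\eta\le1/(3\sigma_+^2)$. If
\begin{equation}\label{eq:trap}
\|\Delta\|_\op+\eta(y_+-y_-)\sigma_+^3\le\min\{\sigma_-(y_--\sigma_-^2),\ \sigma_+(\sigma_+^2-y_+)\},
\end{equation}
then $X^+=X+\eta(YX-XX^\top X+\Delta)$ also has $\sigma(X^+)\subset[\sigma_-,\sigma_+]$.
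\end{lemma}

\begin{proof}
The function $\phi(x)=x+\eta x(y_--x^2)$ increases on $[0,\sigma_+]$. So $X_1=X+\eta(y_-X-XX^\top X)$ has singular values in $[\phi(\sigma_-),\phi(\sigma_+)]$, and $\|X_1-X\|_\op\le\eta\sigma_+^3$. With $Y'=Y-y_-I\succeq0$,
\[
X^+=X_1+\eta Y'X+\eta\Delta=(I+\eta Y')X_1+\eta Y'(X-X_1)+\eta\Delta .
\]
By \eqref{eq:trap}, the first expression has norm at most $\sigma_+$, and the second has least singular value at least $\sigma_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
The point \eqref{eq:init} lies in $\mathcal D$, and all its Gram residuals vanish. There $A_L\preceq a^2I\preceq Y_\star$, so $0\preceq-E\preceq X_\star$ and $2f_0\le\|X_\star\|_F^2$. Write $B,K,S$ for $B_L,K_L,S_L$. Direct differentiation gives, for $\ell<L$,
\begin{equation}\label{eq:gradf}
\begin{gathered}
\nabla_{B_\ell}f=2EB_\ell S_\ell+\kappa B_\ell D_\ell,\\
\nabla_{B_L}f=2EBS-BD_L,\qquad \nabla_{K_L}f=K(\beta D_L-2SB^\top EBS).
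\end{gathered}
\end{equation}
On $\mathcal D$ we have $\|2S-I\|_\op\le2h$ and $\|D_L\|_\op\le4h$.

\step{Invariance.} Suppose the current iterate lies in $\mathcal D$, and let $\err$ denote the relevant block of $\nabla(\widehat{\mathcal Q}-f)$. By \eqref{eq:gradf}, each constrained factor is updated as in Lemma~\ref{lem:trap}, with the following data.
\[
\begin{array}{llll}
\toprule
X&\eta&Y&\Delta\\
\midrule
B_\ell/\rh&\eta_B\kappa&\frac92I&X(S_\ell-\frac12I)-(2EXS_\ell+\err/\rh)/\kappa\\[2pt]
K&\eta_K\beta&I&(KB^\top B+2KSB^\top EBS-\err)/\beta\\[2pt]
B&\eta_B/2&2Y_\star&2Y_\star B(2S-I)+(BB^\top B-4BSB^\top BS)+2BD_L-2\,\err\\
\bottomrule
\end{array}
\]
The three values of $\eta$ are at most $1/200$, $1/32$ and $1/(4H)$, so $\eta\le1/(3\sigma_+^2)$ in each case. We check \eqref{eq:trap} using \eqref{eq:sample}, \eqref{eq:Y} and \eqref{eq:grad}.
\begin{itemize}
\item In the first row the left side is at most $\frac32+(6b^2+1)/\kappa\le2$, and the right side is $\frac72$.
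\item In the second the left side is at most $(2b^2+b^4+1)/\beta\le h/8$, and the right side is at least $h$.
\item In the third take $[y_-,y_+]=[2a^2,2\rho]$. Then $\|\Delta\|_\op\le(\frac12+5+1)b^3h+a^3/16$ and $\eta(y_+-y_-)b^3\le b^3h$. As $b^3h=a^3/128$, the left side is at most $a^3/8$, and the right side is $a^3$.
\end{itemize}
By induction, every iterate is defined and lies in $\mathcal D$.

\step{Gradient domination.} Write $f=e_1^2/2+e_2^2/4+e_3^2/4$, where
\[
e_1=\|E\|_F,\qquad e_2=\sqrt\beta\,\|D_L\|_F,\qquad e_3=\Big(\kappa\rh^2\sum_{\ell<L}\|D_\ell\|_F^2\Big)^{1/2}.
\]
Define $\Gamma\ge0$ by $\eta_B\Gamma^2=\sum_\ell(\eta_B\|\nabla_{B_\ell}f\|_F^2+\eta_K\|\nabla_{K_\ell}f\|_F^2)$. Since $\eta_K/\eta_B\ge\min\{1,H/(16\beta)\}\ge b^4/\beta$, we have $\|\nabla_{K_L}f\|_F\le\sqrt\beta\,\Gamma/b^2$. On $\mathcal D$, the least singular values of $BS$, $K$ and $B_\ell$ ($\ell<L$) are at least $a/3$, $1/2$ and $\rh$. Solving \eqref{eq:gradf} for $E$, $D_L$ and $D_\ell$ therefore gives
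\[
\frac{2a}3e_1\le\Gamma+\frac b{\sqrt\beta}e_2,\qquad
e_2\le\frac{2\Gamma}{b^2}+\frac{b^2}{\sqrt\beta}e_1,\qquad
\sqrt\kappa\,e_3\le\Gamma+6\sqrt s\,e_1 .
\]
Here $b/\sqrt\beta\le a/6$, $b^2/\sqrt\beta\le1/4$, $b^2\ge2a$, $s\le1$ and $\sqrt\kappa\ge\max\{24,a\}$. So each $e_j$ is at most $3\Gamma/(2a)+\frac14\max_ke_k$. It follows that $\max_ke_k\le2\Gamma/a$, and
\begin{equation}\label{eq:pl}
f\le4\Gamma^2/a^2=8\Gamma^2/\mu .
\end{equation}

\step{Smoothness.} The second derivative of $\frac12\|D\|_F^2$ along a line is at most $\|\dot D\|_F^2+\|D\|_\op\|\ddot D\|_\nuc$. Let $\dot\vartheta_\ell=(\dot B_\ell,\dot K_\ell)$ and $\chi=\|\dot K_L\|_F^2+\|\dot B_L\|_F^2/\beta$. On the convex hull of $\mathcal D$, the product rule and \eqref{eq:gate} give
\begin{gather*}
\|\ddot A_\ell\|_\nuc\le4\|\dot B_\ell\|_F^2+12b_\ell^2\|\dot K_\ell\|_F^2,\qquad
\rh\|\dot D_\ell\|_F\le6\|\dot B_\ell\|_F+\|\dot K_\ell\|_F\quad(\ell<L\text{ in the second}),\\
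\|\dot D_L\|_F\le2(1+h)\|\dot K_L\|_F+2b\|\dot B_L\|_F/\beta .
\end{gather*}
Together with \eqref{eq:Y}, \eqref{eq:gate}, $\rh\le1$ and Cauchy--Schwarz, this gives the following upper bounds.
\[
\begin{array}{lllll}
\toprule
D&\text{weight of }\frac12\|D\|_F^2\text{ in }f&\|\dot D\|_F^2&\|D\|_\op&\|\ddot D\|_\nuc\\
\midrule
E&1&2T_*^2\|\dot\vartheta\|_F^2&T_*&12T_*\|\dot\vartheta\|_F^2\\[2pt]
D_\ell\ (\ell<L)&\kappa\rh^2/2&37\|\dot\vartheta_\ell\|_F^2/\rh^2&5&10\|\dot\vartheta_\ell\|_F^2/\rh^2\\[2pt]
D_L&\beta/2&8\chi&2&2\chi\\
\bottomrule
\end{array}
\]
Add the rows and use $1/\eta_B\ge2H$ and $1/\eta_K\ge H+16\beta$:
\begin{equation}\label{eq:smooth}
\ddot f\le(14T_*^2+44\kappa+6)\|\dot\vartheta\|_F^2+6\beta\|\dot K_L\|_F^2
\le\sum_\ell\Big(\frac{\|\dot B_\ell\|_F^2}{\eta_B}+\frac{\|\dot K_\ell\|_F^2}{\eta_K}\Big).
\end{equation}

\step{Descent.} Apply Taylor's formula with \eqref{eq:smooth} between consecutive iterates. A block with step size $\eta\le\eta_B$ contributes at most
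\[
-\eta\langle\nabla f,\nabla f+\err\rangle_F+\tfrac\eta2\|\nabla f+\err\|_F^2=-\tfrac\eta2\|\nabla f\|_F^2+\tfrac\eta2\|\err\|_F^2 .
\]
By \eqref{eq:grad}, \eqref{eq:pl} and $4c\le\mu\eta_B/16<1$,
\[
f_{t+1}\le f_t-\tfrac12\eta_B\Gamma^2+\tfrac12\eta_BG^2\tau^2\le(1-4c)f_t+\tfrac12\eta_BG^2\tau^2 .
\]
Hence $2f_t\le\|X_\star\|_F^2\exp(-4ct)+\eta_BG^2\tau^2/(4c)$. Inserting this in \eqref{eq:transfer} and using $\tau^2=48^2dq/(16n)$ proves \eqref{eq:risk}.
\end{proof}

\section{Supporting lemmas}\label{app:lemmas}
Assume \eqref{eq:sample} and put $\zeta=\sqrt{q/n}$. From $n\ge128$ we get $q\ge13$, hence $n\ge2\cdot10^5$ and $2\log(2n)\ge25$. Therefore
\begin{equation}\label{eq:sizes}
q\ge25d^2,\qquad \zeta\le\frac1{10q}\le\frac1{250},\qquad
\tau=12\sqrt d\,\zeta\le\frac1{4\sqrt q}\le\frac1{20}.
\end{equation}

\subsection{One event on the Gaussian sample}\label{sec:event}
Let $X,X'$ be independent standard Gaussian vectors of any dimension. We use two classical results.
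\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorem~5.6]{blm}. If $\phi$ is real and $\lambda$-Lipschitz, then $\phi(X)>\mathbb E\phi(X)+\lambda\sqrt{2q}$ with probability at most $e^{-q}$.
\item \emph{Nelson's inequality} \cite{nelson}. Let $\mathcal P_\alpha\phi(x)=\mathbb E\phi(\alpha x+\sqrt{1-\alpha^2}X')$. If $q\ge2$ and $0\le\alpha\le(q-1)^{-1/2}$, then $\mathbb E|\mathcal P_\alpha\phi(X)|^q\le(\mathbb E|\phi(X)|^2)^{q/2}$. Complex $\phi$ are allowed, since $|\mathcal P_\alpha\phi|\le\mathcal P_\alpha|\phi|$.
\end{itemize}
For an array $u$ and $w\in\mathbb C^d$, define the entire function
\[
\varphi_u(w)=\En\exp(w^\top u-w^\top w/2)-1 .
\]

\begin{lemma}[Sample event]\label{lem:event}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] $|\varphi_g(w)|\le4/\sqrt n$ for all $w\in\mathbb C^d$ with $|w|\le1/(2\sqrt q)$.
\item[(b)] $\|g\|_\infty\le\frac74\sqrt q$ and $|\En g|\le2\zeta$. For every real unit vector $v$, $\big|\|v^\top g\|_2-1\big|\le2\zeta$ and $\|v^\top g\|_4\le\frac74$.
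\item[(c)] $\|z\|_2\le2\nu$ and $\|\En[zg^\top]\|_F\le\nu\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regard $\varphi_g(w)$ as a function of $g\in\mathbb R^{nd}$. Gaussian integration gives
\[
\varphi_g(w)=\mathcal P_\alpha\,\varphi_g(w/\alpha),\qquad \mathbb E|\varphi_g(w)|^2=(e^{|w|^2}-1)/n .
\]
Nelson's inequality with $\alpha=q^{-1/2}$ shows that $\mathbb E|\varphi_g(w)|^q\le((e-1)/n)^{q/2}$ for $|w|\le q^{-1/2}$. The function $|\varphi_g|^q$ is subharmonic on $\mathbb C^d=\mathbb R^{2d}$. Its supremum over the ball of radius $\frac12q^{-1/2}$ is thus at most $4^d$ times its average over the ball of radius $q^{-1/2}$. By Markov's inequality, (a) fails with probability at most $4^d(\sqrt{e-1}/4)^q\le4^de^{-q}$.

(b), (c) Apply Gaussian concentration to the $n+5$ statistics below. The last two are functions of the standardized noise, and for the last we condition on a sample $g$ that satisfies (b).
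\[
\begin{array}{lll}
\toprule
\text{statistic}&\text{mean at most}&\text{Lipschitz constant}\\
\midrule
|g_i|\quad(1\le i\le n)&\sqrt d&1\\
|\En g|&\sqrt{d/n}&n^{-1/2}\\
\sup_v\big|\|v^\top g\|_2-1\big|&\sqrt{3d^2/n}&n^{-1/2}\\
\sup_v\|v^\top g\|_4&4/3&n^{-1/4}\\
\|z\|_2&\nu&\nu n^{-1/2}\\
\|\En[zg^\top]\|_F&2\nu\sqrt{d/n}&2\nu n^{-1/2}\\
\bottomrule
\end{array}
\]
For the means in the third and fourth rows, note that for $k=2,4$,
\[
\mathbb E\sup_v\big|\En(v^\top g)^k-\mathbb E(v^\top g_1)^k\big|
\le\mathbb E\big\|\En g^{\otimes k}-\mathbb Eg_1^{\otimes k}\big\|_F\le\big(\mathbb E|g_1|^{2k}/n\big)^{1/2}.
\]
Then use $\mathbb E|g_1|^4\le3d^2$ and $|x-1|\le|x^2-1|$ for $x\ge0$ in the third row, and $\mathbb E|g_1|^8\le105d^4$ and $3+\sqrt{105d^4/n}\le(4/3)^4$ in the fourth. The other means are bounded by second moments. By \eqref{eq:sizes}, each mean plus $\sqrt{2q}$ times the Lipschitz constant is within the stated bound. The total failure probability is at most $(4^d+n+5)e^{-q}\le\delta$.
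\end{proof}

The rest is deterministic on this event. If $\|u-g\|_*\le\tau$, then for every complex matrix $V$ and every array $v$,
\begin{equation}\label{eq:norms}
\|u\|_\infty\le2\sqrt q,\quad \|Vu\|_4\le2\|V\|_F,\quad \|Vu\|_*\le1.1\|V\|_F,\quad \|\En[vu^\top]\|_F\le1.1\|v\|_2 .
\end{equation}
Indeed, $|Vg_i|^2$ is a sum of squares over the real and imaginary parts of the rows of $V$. So (b) and Minkowski's inequality give $\|Vg\|_2\le(1+2\zeta)\|V\|_F$ and $\|Vg\|_4\le\frac74\|V\|_F$. By \eqref{eq:sizes}, $\|u-g\|_2\le\frac1{20}$, $\|u-g\|_\infty\le\frac14\sqrt q$ and $\|u-g\|_4\le\sqrt q\,\tau\le\frac14$. The first three bounds follow, and the fourth follows from the third by duality.

\begin{lemma}[Input tokens]\label{lem:input}
We have $C_0\succ0$ and $\|u^{(0)}-g\|_*\le\frac23\tau$.
\end{lemma}

\begin{proof}
By (b), the centered covariance $\widehat C=\Sigma^{-1/2}C_0\Sigma^{-1/2}$ of $g$ satisfies $\|\widehat C-I\|_\op\le5\zeta$. Put $Q=C_0^{-1/2}\Sigma^{1/2}$. Then $u^{(0)}=Q(g-\En g)$ and $Q^\top Q=\widehat C^{-1}$, so $\|Q\|_\op\le1.02$. As a product of two positive definite matrices, $Q$ has positive eigenvalues. Hence $\langle Q-I,I-Q^{-\top}\rangle_F=\Tr(Q+Q^{-1}-2I)\ge0$, and
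\[
\|Q-I\|_F\le\|Q-Q^{-\top}\|_F=\|Q(I-\widehat C)\|_F\le5.1\sqrt d\,\zeta .
\]
By \eqref{eq:norms}, $\|u^{(0)}-g\|_*\le1.1\|Q-I\|_F+2.04\,\zeta\le8\sqrt d\,\zeta=\frac23\tau$.
\end{proof}

\subsection{A uniform bound for the softmax mean}

\begin{lemma}\label{lem:softmax}
Let $u$ be admissible in the sense of \eqref{eq:adm}, and let $\mathsf B$ be a complex matrix with $\|\mathsf B\|_F\le2$. Then $\mathcal E$ is holomorphic near $(u,\mathsf B)$, and $\|\mathcal E(u,\mathsf B)\|_*\le\tau\|\mathsf B\|_F^2$.
\end{lemma}

\begin{proof}
Let $|w|\le1/(2\sqrt q)$. All of the numbers $w^\top u_j$ and $w^\top g_j$ lie in the unit disc, where $\exp$ is $e$-Lipschitz. So
\[
|\varphi_u(w)|\le|\varphi_g(w)|+e^{1+|w|^2/2}\,|w|\,\|u-g\|_2
\le\frac4{\sqrt n}+\frac{1.4\,\tau}{\sqrt q}\le\frac{1.8\,\tau}{\sqrt q}\le\frac1{50}.
\]
Thus $\psi=\log(1+\varphi_u)$ is holomorphic on this ball, with $|\psi|\le2\tau/\sqrt q$. By Cauchy's estimate, $|\nabla\psi|\le8\tau$ on the ball of half the radius. Now
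\[
\nabla\psi(w)=\frac{\En[\exp(w^\top u)\,u]}{\En\exp(w^\top u)}-w ,
\]
and because $u$ is white, both $\nabla\psi$ and its derivative vanish at $0$. The Schwarz lemma on complex lines through the origin gives
\[
|\nabla\psi(w)|\le8\tau\,(4\sqrt q\,|w|)^2=128\,q\tau|w|^2\qquad\text{for }|w|\le1/(4\sqrt q).
\]
Since $\gamma\le1/(512q)$, the vector $w=\gamma\mathsf B^\top u_i$ lies in this smaller ball. The denominators in \eqref{eq:E} are therefore nonzero, and
\[
|\mathcal E(u,\mathsf B)_i|=\gamma^{-1}|\nabla\psi(\gamma\mathsf B^\top u_i)|\le\tfrac14\tau\,|\mathsf B^\top u_i|^2 .
\]
The first two bounds in \eqref{eq:norms} complete the proof.
\end{proof}

\subsection{Propagation through complex layers}
We write whitening and alignment in the least-squares form found in \cite{gsb}. For arrays $\xi$ and $u$, put
\begin{equation}\label{eq:N}
\begin{gathered}
\Lambda=\En[\xi u^\top],\qquad v=\Lambda^{-1}(\xi-\En\xi)-u,\\
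\Theta=(I+\En[vv^\top])^{-1/2},\qquad \mathcal W(\xi,u)=\Theta(u+v).
\end{gathered}
\end{equation}
We define $\Theta$ by the binomial series. Then $\mathcal W$ is holomorphic on the open set where $\Lambda$ is invertible and $\|v\|_2<1$. The series also shows that $\|\Theta-I\|_F\le\|v\|_2^2$ when $\|v\|_2^2\le\frac12$.

\begin{lemma}[Whitening and alignment]\label{lem:align}
Let $(\xi,u)$ lie in this open set, with $u$ white. Then $u^+=\mathcal W(\xi,u)$ is white, and $\xi=\En\xi+Tu^+$ with $T=\Lambda\Theta^{-1}=\En[\xi u^{+\top}]$. If $\xi$ and $u$ are real, then \eqref{eq:align} is defined for $(\xi^{(\ell)},u^{(\ell-1)})=(\xi,u)$ and returns $u^+$ and $T$.
\end{lemma}

\begin{proof}
We have $\En v=0$ and $\En[vu^\top]=0$, so $u+v$ has mean zero and second moment $\Theta^{-2}$. As $\Theta$ is symmetric, $u^+$ is white, and the formulas for $T$ follow. In the real case, the covariance of $\xi$ is $C=TT^\top\succ0$, so $\Pi=C^{-1/2}T$ is orthogonal and $\check\xi=\Pi u^+$. Then $\En[\check\xi u^\top]=\Pi\Theta$ with $\Theta\succ0$. Hence $\Pi$ is the polar factor in \eqref{eq:align}.
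\end{proof}

\begin{lemma}[Forward pass]\label{lem:forward}
Let $A_1,\dots,A_L$ be any complex matrices and $N_1,\dots,N_L$ any maps from admissible arrays to arrays. Suppose that
\[
\|A_\ell\|_\op\le k_\ell,\qquad \|N_\ell(u)\|_*\le k_\ell\tau\ \text{ for admissible }u,\qquad \sum_{\ell<L}k_\ell\le\frac m{20}.
\]
Starting from $\xi^{(0)}=x$ and $u^{(0)}$, define $\xi^{(\ell)}$ by \eqref{eq:layer}, and put $u^{(\ell)}=\mathcal W(\xi^{(\ell)},u^{(\ell-1)})$ for $1\le\ell<L$. Then every $u^{(\ell)}$ is defined and admissible. With $Z_\ell=\Sigma^{1/2}+\sum_{j\le\ell}A_j$ and $T_\ell=\En[\xi^{(\ell)}u^{(\ell)\top}]$,
\begin{gather}
\|\xi^{(\ell)}-Z_\ell g\|_2\le2\tau\sum_{j\le\ell}k_j\qquad(0\le\ell\le L),\label{eq:out}\\
\|T_\ell-Z_\ell\|_F\le2M\tau,\qquad \sigma_{\min}(T_\ell)\ge0.9m\qquad(0\le\ell<L).\label{eq:T}
\end{gather}
\end{lemma}

\begin{proof}
The array $u^{(0)}$ is admissible by Lemma~\ref{lem:input}. Suppose that $u^{(j)}$ is admissible for all $j<\ell$. Then \eqref{eq:out} follows from
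\[
\xi^{(\ell)}-Z_\ell g=\sum_{j\le\ell}\big[A_j(u^{(j-1)}-g)+N_j(u^{(j-1)})\big].
\]
Let $\ell<L$. For any admissible $u$, the bounds \eqref{eq:norms} and \eqref{eq:out} give
\begin{equation}\label{eq:fit}
\big\|\En[\xi^{(\ell)}u^\top]-Z_\ell\big\|_F\le1.1\,\|\xi^{(\ell)}-Z_\ell u\|_2
\le1.1\Big(\frac m{10}+M+\frac m{20}\Big)\tau\le2M\tau .
\end{equation}
Since $2M\tau\le m/128$ and $\sigma_{\min}(Z_\ell)\ge0.95m$, the matrix $\En[\xi^{(\ell)}u^\top]$ has least singular value at least $0.9m$.

For $\ell\ge1$, apply this to $u=u^{(\ell-1)}$, so that the matrix is $\Lambda$ in \eqref{eq:N}, and write $N=N_\ell(u)$. The array $\xi^{(\ell)}-N$ is an affine function of $u$, by Lemma~\ref{lem:align} or, when $\ell=1$, by the definition of $u^{(0)}$. It therefore drops out of $v$:
\[
v=\Lambda^{-1}\big(N-\En N-\En[Nu^\top]\,u\big),\qquad
\|v\|_*\le\frac{1+1+1.1^2}{0.9m}\,k_\ell\tau\le\frac{4k_\ell\tau}m\le\frac1{100}.
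\]
So $u^{(\ell)}$ is defined and white, and
\[
\|u^{(\ell)}-u^{(\ell-1)}\|_*=\|v+(\Theta-I)(u+v)\|_*\le\|v\|_*+2\|v\|_*^2\le5k_\ell\tau/m .
\]
Summing over the layers gives $\|u^{(\ell)}-g\|_*\le\frac23\tau+\frac14\tau\le\tau$, which completes the induction. Finally, \eqref{eq:T} is \eqref{eq:fit} and the sentence after it, with $u=u^{(\ell)}$.
\end{proof}

\end{document}
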